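# A NECESSARY AND SUFFICIENT CONDITION FOR ESTIMATED MARKOVIAN DECISION PROCESSES TO BE EFFICIENT FOR ALL RETURN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

A decision maker who does not know the transition law usually estimates it and follows an optimal policy of the estimated model. Kobayashi, Fujikawa and Kurano [1] proved that the resulting loss tends to zero with the total variation error. They allowed Borel spaces in the discounted case. In the average case they needed a finite model in which every stationary policy is ergodic.

Later work on general spaces gives sufficient conditions, such as ergodicity or contraction uniformly over the policies, or equicontinuity of the optimal policies (for example [2], [3], [4]). For finite models and empirical estimates, Zurek and Chen [5], [6] obtained sharp bounds in terms of the diameter. They also showed that the bias span of the true model does not control the loss.

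We determine exactly which true laws make the method work for every return function. The state and action spaces are Borel. There are at least two actions, each available at every state, and no continuity or compactness is assumed. The error is measured in total variation, uniformly over states and actions. If the true law has a Lyapunov function, the corresponding weighted norm may be used instead.

The answer is a reachability condition (R): *a set in which some policy can stay for a long time must be reachable from everywhere, in bounded time and with probability bounded below.* In the weighted case, only initial states in a level set of the weight are considered.

* Under (R), a policy obtained from the estimated average optimality equation loses at most a constant times the error. If (R) fails, there is one return function with values in $[0,1]$, and there are arbitrarily accurate estimates, all of whose optimal stationary policies lose at least $1/9$ from a fixed initial distribution (Theorem 2).
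* In the unweighted discounted case, the worst normalized loss is at most a constant times the error under (R), for all discount factors. If (R) fails, it has the largest order possible for any model (Theorem 1).
* For finitely many actions and no weight, (R) holds if and only if the average optimality equation has a bounded solution for every bounded return function (Theorem 3). Cavazos-Cadena [7] studied this question for denumerable models under recurrence assumptions.

For finite models, (R) is weak communication [8]. It is a quantitative relative of the conditions of Akian, Gaubert and Hochart [9] for finite games. For uncontrolled chains, Kartashov [10] proved that stability is equivalent to uniform ergodicity. The idea of passing from each bounded function to a uniform bound by means of disjoint sets appears, for linear operators, in Lotz [11].

## § 2. Markovian Decision Processes.

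Let $S$ and $A$ be non-empty Borel spaces, and fix two different actions $a_0,a_1\in A$. "Measurable" means universally measurable. Sets, functions, kernels and policies are measurable unless we call them Borel. We often use the fact that a measurable set has a Borel subset of the same measure for countably many given probability measures.

Policies may be randomized and may depend on the history. A measurable map $f:S\to A$ also denotes its non-randomized stationary policy. For a transition kernel $Q$ and a return function $r$ on $S\times A$, write

$$Qh(s,a)=\int h(s')\,Q(ds'|s,a),\qquad Q^fh(s)=Qh(s,f(s)),\qquad r^f(s)=r(s,f(s)).$$

Put $\operatorname{osc}h=\sup h-\inf h$. Let $X_t$ and $Y_t$ be the state and the action at time $t\ge0$.

(1) The discounted case. For $0<\alpha<1$, put $H=1/(1-\alpha)$ and

$$\phi(s,\pi)=E_s^\pi\sum_{t\ge0}\alpha^t r(X_t,Y_t).$$

We use the following facts [12, Chapters 7 and 9]. If $Q$ is Borel and $r$ is bounded and Borel, then $\phi^*=\sup_\pi\phi(\cdot,\pi)$ is measurable and $\phi^*=\sup_a(r+\alpha Q\phi^*)$. For every $\zeta>0$, some $f$ attains this supremum within $\zeta$ at all states. Optimal stopping is included by adding an action and an absorbing state.

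(2) The average case. Put

$$\Psi(s,\pi)=\liminf_{n\to\infty}\frac1n E_s^\pi\sum_{t<n}r(X_t,Y_t),\qquad \Psi^*(s)=\sup_\pi\Psi(s,\pi).$$

## § 3. True and Estimated Processes.

The true kernel $Q_0$ is Borel. The symbols $P$, $E$, $\phi_0$ and $\Psi_0$ refer to it. We fix a Borel weight $W:S\to[1,\infty)$ satisfying the following condition.

**(W)** There are $\lambda\in[0,1)$ and $b_0<\infty$ such that $Q_0W\le\lambda W+b_0$ on $S\times A$.

The choice $W\equiv1$, $\lambda=0$, $b_0=1$ is always possible, and we call it the *unweighted case*. Put

$$\ell=\frac{2b_0}{1-\lambda},\qquad L=\{W\le\ell\},\qquad \|h\|=\sup\frac{|h|}{W}.$$

In the unweighted case $L=S$. For every policy,

$$E_s^\pi W(X_t)\le\lambda^tW(s)+(1-\lambda^t)\frac\ell2,\qquad P_s^\pi(X_t\in L)\ge\frac12-\frac{\lambda^tW(s)}{\ell}.\tag{1}$$

In particular $\ell\ge2$ and $Q_0W\le\ell W$. Also $E_s^\pi W(X_t)\le\ell$ for $s\in L$.

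An *estimate* is any kernel $Q$ with finite error

$$\delta(Q)=\sup_{s,a}\ \sup_{\|h\|\le1}\frac{|Qh(s,a)-Q_0h(s,a)|}{W(s)}.$$

In the unweighted case this is the quantity $C_n$ of [1], and $|Qh-Q_0h|\le\frac12\delta(Q)\operatorname{osc}h$.

A policy $f$ is *$\varepsilon$-canonical* for $(Q,r)$ if there are a constant $g$ and a function $h$ with $\|h\|<\infty$ such that

$$r+Qh-h\le g+\varepsilon W\ \text{ on }S\times A,\qquad r^f+Q^fh-h\ge g-\varepsilon W\ \text{ on }S.\tag{2}$$

For $\varepsilon=0$ we call $f$ *canonical*. Then (2) is the average optimality equation, and $f$ attains its maximum.

We call $Q_0$ *efficient* if $\Psi_0(s,f_n)\to\Psi_0^*(s)$ for all $s$, whenever $r$ is bounded and Borel, $\delta(Q_n)\to0$, and $f_n$ is canonical for $(Q_n,r)$.

## § 4. Efficiency of the Estimated Processes.

Call a set $F$ *$T$-habitable* if there are $y\in L$ and a stationary policy $f$ with

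$$P_y^f(X_0,\dots,X_T\in F)\ge1-1/T.$$

Such a set is also $T'$-habitable for $T'\le T$, and it has a $T$-habitable Borel subset.

**(R)** There is an integer $T\ge2$ such that, for every $T$-habitable set $F$ and every $x\in L$, some policy started at $x$ visits $F$ by time $T$ with probability greater than $1/T$.

REMARK. Condition (R) concerns $Q_0$ alone. It holds if the stationary policies forget an initial state in $L$ at a common rate in total variation. It also holds if the diameter is finite. It allows periodic policies and policies with infinitely many recurrent classes.

### 4.1. Discounted Case.

Consider the unweighted case. Let $K\in[0,\infty]$ be the supremum of $\operatorname{osc}h$ over the bounded functions $h$ such that

$$Q_0h-h\le1\ \text{ on }S\times A,\qquad Q_0^fh-h\ge-1\ \text{ for some }f.$$

For $\delta>0$, let $\omega(\alpha,\delta)$ be the supremum of the normalized loss $(1-\alpha)[\phi_0^*(s)-\phi_0(s,f)]$. The supremum is over all states $s$, all measurable returns $0\le r\le1$, all $Q$ with $\delta(Q)\le\delta$, and all $f$ that are discount optimal for $(Q,r)$.

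THEOREM 1. *In the unweighted case,* (R) *holds if and only if $K<\infty$. Moreover,*

$$\omega(\alpha,\delta)\le\min\{1,\ \delta H,\ 2\delta K\}\quad\text{for all }\alpha,$$

$$\omega(\alpha,\delta)\ge\tfrac1{50}\min\{1,\ \delta H\}\quad\text{if }4\le H<K/16.$$

Thus, for every kernel with $K>64$, $\sup_\alpha\omega(\alpha,\delta)$ equals $\min\{1,\delta K\}$ up to universal factors. For a fixed kernel, the sensitivity to error either stays bounded as $\alpha\to1$ or grows like $H$.

We need one lemma, whose first part is proved for a general weight. We also need the following construction. For a Borel set $B$ and $0<\eta<1$, let $u$ be the optimal value under $Q_0$ for the return $\frac\eta2 1_B$ and the discount factor $1-\frac\eta2$. Then $0\le u\le1$, and

$$\sup_aQ_0u-u=\tfrac\eta2\big(\sup_aQ_0u-1_B\big).$$

Hence there is a policy $f$ with

$$Q_0u\le u+\eta\ \text{ on }S\times A,\qquad Q_0^fu\ge u-\eta\ \text{ on }S.\tag{3}$$

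We call $u$ the *$\eta$-potential* of $B$.

LEMMA 1. (i) *Assume* (W) *and* (R), *and put $\Lambda=18\ell T^2/(1-\lambda)$. Suppose that $b>0$, $\|h\|<\infty$, $\inf_Lh=0$, and*

$$Q_0h-h\le bW,\qquad Q_0^fh-h\ge-bW.$$

*Then $\|h\|\le\Lambda b$.*

(ii) *In the unweighted case, $K=\infty$ if* (R) *fails.*

PROOF. (i) Put $\kappa=2/(1-\lambda)$ and $D=\sup_Lh$. Outside $L$ we have $Q_0W\le(1-1/\kappa)W$. So, under $f$ and until the hitting time $\tau$ of $L$, $h+\kappa bW$ is a supermartingale and $h-\kappa bW$ is a submartingale. Also $E_s^f[W(X_t);\tau>t]\to0$. Optional stopping gives

$$-\kappa bW\le h\le D+\kappa bW.$$

Suppose that $D>8\kappa\ell T^2b$. Put $F=\{h\ge D/2\}$, and choose $x,y\in L$ with $h(x)\le b$ and $h(y)\ge D-b$. Start any policy at $x$, and let $\sigma$ be the minimum of $T$ and the hitting time of $F$. By (1),

$$\frac D2P(F\text{ is visited by time }T)\le E(h+\kappa bW)(X_\sigma)\le b+bT\ell+\kappa b(T+1)\ell\le4\kappa\ell Tb.$$

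So this probability is less than $1/T$. The same calculation for $D-h$, under $f$ and from $y$, shows that $F$ is left by time $T$ with probability less than $1/T$. This contradicts (R). Hence $D\le8\kappa\ell T^2b$, and $\|h\|\le9\kappa\ell T^2b=\Lambda b$.

(ii) For each $j\ge2$ there are a $j$-habitable Borel set and a state from which no policy visits it by time $j$ with probability above $1/j$. For fixed $\eta$, the oscillation of the $\eta$-potential of this set tends to $1$ as $j\to\infty$. By (3), $K\ge1/\eta$. ∎

PROOF OF THEOREM 1. The first assertion follows from Lemma 1.

*Upper bound.* Let $f$ be optimal for $(Q,r)$, with value $\phi\in[0,H]$. Then $r+\alpha Q\phi\le\phi$, with equality at $f$. Hence $Q\phi-\phi\le1$ and $Q^f\phi-\phi\ge-1$. Replacing $Q$ by $Q_0$ gives

$$\operatorname{osc}\phi\le K\big(1+\tfrac\delta2\operatorname{osc}\phi\big).$$

So $\operatorname{osc}\phi\le2K$ when $K\delta\le1$. Furthermore, $r+\alpha Q_0\phi-\phi$ is at most $\frac\delta2\operatorname{osc}\phi$ everywhere, and at least $-\frac\delta2\operatorname{osc}\phi$ at $f$. Summing along the true process bounds the normalized loss by $\delta\operatorname{osc}\phi$. The loss is also at most $1$, which covers the case $K\delta>1$.

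*Lower bound.* Since $K>16H$, some function $u$ with infimum $0$ and supremum $1$ satisfies (3) with a policy $f^\circ$ and a number $\eta<1/(16H)$. Choose $y,z$ with $u(y)\ge1-\eta$ and $u(z)\le\eta$. Then, for every $\pi$,

$$E_y^{f^\circ}[1-u(X_t)]\le(t+1)\eta,\qquad E_z^\pi u(X_t)\le(t+1)\eta.$$

Call $(1-\alpha)\sum_t\alpha^tP(X_t\in F)$ the occupation of $F$. By Markov's inequality, some Borel set $F\subset\{u\ge1/2\}$ has occupation at least $7/8$ from $y$ under $f^\circ$, and at most $1/8$ from $z$ under every policy.

Put $\psi=2\cdot1_F-1$. Let $h\in[0,H]$ be the optimal value for the running return $\psi$ when free stopping is allowed:

$$h=\max\{0,\ \psi+\alpha\sup_aQ_0h\}.$$

For $\nu=Q_0(\cdot|y,f^\circ(y))$, following $f^\circ$ forever gives $\alpha\,\nu h\ge\frac34H-1$. On $N=\{h=0\}$ we have $\psi=-1$, and $0\le\alpha Q_0h\le1$ for every action.

Fix $0<\zeta<1/2$. Put $f=a_0$ on $N$. Outside $N$, choose $f$ so that $\psi\le h-\alpha Q_0^fh\le\psi+\zeta$. Let $m$ be the occupation measure from $z$ under $f$. Then

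$$0\le(1-\alpha)h(z)=m(h-\alpha Q_0^fh)\le m(F)-m\big(S\setminus(F\cup N)\big)+\zeta,$$

so $m(N)\ge\frac34-\zeta$.

Let $p=\min\{\delta/2,1/H\}$. Put $Q=(1-p)Q_0+p\nu$ on $N\times\{a_0\}$ and $Q=Q_0$ elsewhere, so that $\delta(Q)\le\delta$. Define

$$\tilde r(s,a)=\begin{cases}h(s)-\alpha Qh(s,a),&a=f(s),\\ -\alpha Q_0h(s,a)-\zeta,&s\in N,\ a\ne f(s),\\ \psi(s)-\zeta,&s\notin N,\ a\ne f(s).\end{cases}$$

Then $|\tilde r|\le2$. Also $\tilde r+\alpha Qh\le h$, with equality exactly at $f$. Thus $f$ is optimal for $(Q,\tilde r)$.

Let $f'$ equal $a_1$ on $N$ and $f$ elsewhere. Outside $N$, the true residual $\tilde r+\alpha Q_0h-h$ vanishes for both policies. On $N$ it equals $-\zeta$ for $f'$, while for $f$ it equals

$$-p\alpha(\nu h-Q_0^fh)\le-p\big(\tfrac34H-2\big)\le-\tfrac14pH.$$

The normalized loss of $f$ at $z$ is therefore at least $(\frac34-\zeta)\frac14pH-\zeta$. Take $r=(\tilde r+2)/4$ and let $\zeta\to0$. This gives $\omega\ge\frac3{64}pH\ge\frac1{50}\min\{1,\delta H\}$. ∎

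### 4.2. Average Case.

The bad return function of Theorem 1 depends on $\alpha$ and $\delta$, and its loss may be transient. In the average case we need one return function and a permanent loss.

THEOREM 2. *Assume* (W). *Then $Q_0$ is efficient if and only if* (R) *holds. More precisely:*

(a) *Suppose that* (R) *holds, $|r|\le W$, and $f$ is $\varepsilon$-canonical for $(Q,r)$. Then, for every $s$,*

$$\Psi_0^*(s)-\Psi_0(s,f)\le2\ell\varepsilon+2\Lambda\ell^2\delta(Q).$$

*In the unweighted case with $0\le r\le1$ and $\varepsilon=0$, the loss is at most $2K\delta(Q)$.*

(b) *Suppose that* (R) *fails. Then there are a Borel return $0\le r\le1$, a probability measure $\nu_0$, and estimates $Q_n$ with $\delta(Q_n)\to0$, with the following properties. Each $(Q_n,r)$ has a canonical policy, and $Q_n(\cdot|s,a)\ge\eta_n\nu_0$ for some $\eta_n>0$. We have $\Psi_0^*\ge8/9$ everywhere. But every stationary policy $\pi_n$, randomized or not, that is average optimal for $(Q_n,r)$ satisfies*

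$$\int\Psi_0(s,\pi_n)\,\nu_0(ds)\le\frac79.$$

So convergence for every bounded return function forces a linear rate, uniformly over the return functions with $|r|\le W$.

The estimates in (b) are uniformly ergodic under all stationary policies, and no way of breaking ties avoids the loss. Their rows are mixtures of rows of $Q_0$. They therefore have densities whenever $Q_0$ does, as is assumed in [1].

THEOREM 3. *In the unweighted case with $A$ finite,* (R) *holds if and only if the equation*

$$g+h=\max_a(r+Q_0h)$$

*has a solution with $g$ constant and $h$ bounded and Borel, for every bounded Borel $r$.*

Three lemmas are needed. Put

$$\rho_s(F)=\sup_\pi\sum_{t\ge0}2^{-t}P_s^\pi(X_t\in F).$$

No policy started at $s$ visits $F$ by time $t$ with probability above $2^t\rho_s(F)$.

LEMMA 2. *If* (R) *fails, then one of the following holds.*

(I) *There are $x\in L$ and a Borel set $F$ such that $\rho_x(F)=0$ and $F$ is $T$-habitable for every $T$.*

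(II) *There are disjoint Borel sets $F_1,F_2,\dots$ and points $z_k\in L$ such that $F_k$ is $k$-habitable and*

$$\rho_{z_k}(F_{2k-1}\cup F_{2k})\to0,\qquad Q_0\Big(\bigcup_iF_i\,\Big|\,z_k,a_0\Big)\le\frac12.$$

*If $A$ is finite, we can also require in* (II) *that $\rho_{z_k}(\bigcup_{i\ge2k-1}F_i)\to0$.*

PROOF. For each $j\ge2$, choose a Borel set $D_j$ that is $j$-habitable by means of $(y_j,f_j)$, and a point $x_j\in L$, which together violate (R). Put $u_j(s)=\rho_s(D_j)$. The optimality equation for the discount factor $1/2$ and the choice of $x_j$ give

$$Q_0u_j\le2u_j,\qquad u_j(x_j)\le2/j+2^{-j}.\tag{4}$$

*Case 1: $\liminf_ju_j(x)=0$ for some $x\in L$.* Choose an infinite set $J$ with $\sum_{j\in J}u_j(x)\le1/4$, and put

$$C=\Big\{s:\sum_{j\in J}u_j(s)<\infty\Big\}.$$

Then $x\in C$, and by (4) no action can leave $C$. If $S\setminus C$ is $T$-habitable for every $T$, a suitable Borel subset of it satisfies (I). Otherwise, fix $T_0$ such that $S\setminus C$ is not $T_0$-habitable.

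We claim that, for each $k$ and all large $j\in J$, some $y\in L\cap C$ satisfies

$$P_y^{f_j}(X_0,\dots,X_k\in D_j)\ge1-\frac1{2k}.\tag{5}$$

Suppose that no such $y$ exists, and run $f_j$ from $y_j$. This process leaves $D_j$ by time $j$ with probability at most $1/j$. Hence $P(X_t\in L\cap C)\le2k/j$ for $t\le j-k$. If $j$ is large, (1) now gives

$$P(X_t\in L\setminus C)\ge\tfrac14\qquad\text{for }j/2\le t\le j-k.$$

From every point of $L\setminus C$, the process enters $C$ within $T_0$ steps with probability above $1/T_0$, and it never leaves $C$. So, for each such $t$, its first entrance into $C$ falls in $(t,t+T_0]$ with probability at least $1/(4T_0)$. For large $j$ there are more than $4T_0$ disjoint intervals of this kind. This is impossible, and the claim follows.

For $y\in C$ we have $u_j(y)\to0$ along $J$. We can therefore choose successively $j_1<j_2<\cdots$ in $J$, and points $y_k'\in L\cap C$ satisfying (5) for $j=j_k$, such that

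$$u_{j_i}(y_k')\le\frac{2^{-i-k}}{2k}\qquad\text{for }i>k.$$

From $y_k'$, the set $\bigcup_{i>k}D_{j_i}$ is visited by time $k$ with probability at most $1/(2k)$. So the disjoint sets

$$F_k=D_{j_k}\setminus\bigcup_{i>k}D_{j_i}$$

are $k$-habitable. With $z_k=x$, all the remaining assertions follow from $\sum_{j\in J}u_j(x)\le1/4$.

*Case 2: $\liminf_ju_j>0$ on $L$.* By (4), $u_j(s)\ge2^{-t}E_s^\pi u_j(X_t)$. By (1) and Fatou's lemma, it follows that $\liminf_ju_j>0$ everywhere. Hence the sets

$$G_n=\{s:u_j(s)\ge1/n\text{ for all }j\ge n\}$$

increase to $S$. For $j\ge n$ we have $P_{x_j}^\pi(X_t\in G_n)\le n2^tu_j(x_j)$. Thus

$$\rho_{x_j}(G_n)\to0\quad(j\to\infty)\qquad\text{for each }n.\tag{6}$$

We construct the sets successively, keeping a current index $n$. By (6), choose $j$ so that the process from $x_j$ with the constant action $a_0$ avoids $G_n$ until time $k$ with probability at least $1-1/(2k)$. Choose $n'>n$ so that it stays in $G_{n'}$ until time $k$ with at least the same probability. Let $F_k$ be a $k$-habitable Borel subset of $G_{n'}\setminus G_n$, and replace $n$ by $n'$.

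After constructing $F_{2k}$, insert one more step. Choose $z_k$ among the $x_j$ with $\rho_{z_k}(G_n)\le1/(8k)$, so that $Q_0(G_n|z_k,a_0)\le1/4$. Then increase $n$ until $Q_0(S\setminus G_n|z_k,a_0)\le1/4$. This gives (II).

If $A$ is finite, the law of $X_t$ under any policy is at most $|A|^t$ times its law under uniformly random actions. So in the last step we can also arrange that $\rho_{z_k}(S\setminus G_n)\le1/k$. ∎

In case (I), put $B_k=F$ and $z_k=x$, and call $F$ the only *part* of $B_k$. In case (II), put $B_k=F_{2k-1}\cup F_{2k}$, and call these two sets its parts. In both cases each part is $k$-habitable and $\rho_{z_k}(B_k)\to0$. The set $Z=S\setminus\bigcup_kB_k$ satisfies $Q_0(Z|z_k,a_0)\ge1/2$.

LEMMA 3. *Fix $\eta\in(0,1)$, and let $u_k$ be the $\eta$-potential of $B_k$. Then $Q_0u_k(z_k,a_0)\to0$. Moreover, there are policies $f_k$ such that $(u_k,f_k)$ satisfies* (3) *and the following holds. For any choice of parts $D_k$ of $B_k$, there are $y_k\in L$ with*

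$$Q_0^{f_k}u_k(y_k)\to1,\qquad P_{y_k}^{f_k}(X_t\in D_k)\to1\quad\text{for every }t.$$

PROOF. Since $\rho_{z_k}(B_k)\to0$, we have $u_k(z_k)\to0$. The first assertion follows from $u_k\ge(1-\frac\eta2)Q_0u_k$.

The parts are disjoint. So there is one stationary policy $f_k^\circ$ that agrees on each part with the policy making that part habitable. Put $f_k=f_k^\circ$ where $Q_0^{f_k^\circ}u_k\ge1-\eta$. Elsewhere, let $f_k$ follow a policy satisfying (3). Then $(u_k,f_k)$ satisfies (3).

Let $y_k$ be the initial point that makes $D_k$ habitable, and run $f_k^\circ$ from it. For each fixed $t$, $P(X_t\in D_k)\to1$. Since $u_k$ dominates the value of $f_k^\circ$, also $Eu_k(X_t)\to1$. Therefore

$$P\big(f_k(X_t)\ne f_k^\circ(X_t)\big)\le\frac{1-Eu_k(X_{t+1})}\eta\to0.$$

So the processes under $f_k$ and $f_k^\circ$ can be coupled to agree up to any fixed time with probability tending to one. Both limits follow. ∎

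The next lemma turns such a policy into the canonical policy of a nearby model.

LEMMA 4. *Let $c=1/9$, $0<p\le1/2$ and $\eta=cp^3/100$. Let $0\le r\le1-c1_Z$, and let $(u,f)$ satisfy* (3) *with $0\le u\le1$. Put*

$$w=\sum_{t\ge0}(1-p)^t(Q_0^f)^t(1-r^f).$$

*Let $\nu^+,\nu^-,\nu_0$ be rows of $Q_0$ at states of $L$, and suppose that*

$$\nu^+u\ge1-\eta,\qquad\nu^+w\le\eta,\qquad\nu^-u\le\eta,\qquad\nu^-(Z)\ge\tfrac12.$$

*Then there is an estimate $Q\ge\eta\nu_0$ with $\delta(Q)\le4\ell p$ for which $f$ is canonical. Every average optimal stationary policy of $(Q,r)$ generates the same true process from $\nu_0$ as $f$ does.*

PROOF. Put $Q_\pm=(1-p)Q_0+p\nu^\pm$, $M=2/p^2$, and

$$h=Mu-uw-c(1-u)1_Z.$$

Since $0\le w\le1/p$, we have $\operatorname{osc}h\le3/p^2$.

First write $h=Mu-w+e_+$, where $e_+=(1-u)(w-c1_Z)$ and $|e_+|\le(1-u)/p$. The hypotheses give

$$r^f-1-Q_+^fw+w=-p\,\nu^+w\ge-\eta,$$

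$$Q_+^fu-u\ge p(1-u)-\eta,\qquad Q_+^fe_+-e_+\ge-\frac{2(1-u)+\eta}p.$$

The terms in $1-u$ cancel by the choice of $M$. Hence

$$r^f+Q_+^fh-h\ge1-4\eta/p^2.$$

Next write $h=Mu-c1_Z+e_-$, where $e_-=u(c1_Z-w)$ and $|e_-|\le u/p$. For every action,

$$r-1-cQ_-1_Z+c1_Z\le-cp/2,$$

$$Q_-u-u\le-pu+\eta,\qquad Q_-e_--e_-\le\frac{2u+\eta}p.$$

Now the terms in $u$ cancel, and

$$r+Q_-h-h\le1-cp/2+3\eta/p^2.$$

Put $\tilde Q_\pm=(1-\eta)Q_\pm+\eta\nu_0$. This changes each of the two bounds by at most $3\eta/p^2$. With $g=1-cp/4$ we obtain

$$r^f+\tilde Q_+^fh-h\ge1-0.07cp>g,\qquad r+\tilde Q_-h-h\le1-0.44cp<g.$$

For $a\ne f(s)$, put $Q=\tilde Q_-$. For $a=f(s)$, let $Q$ be the unique convex combination of $\tilde Q_+$ and $\tilde Q_-$ for which $r+Qh-h=g$. Then $f$ is canonical, and it is the only maximizer at every state.

The kernel $Q$ replaces a fraction at most $2p$ of each row of $Q_0$ by a measure whose integral of $W$ is at most $\ell$. Since $Q_0W\le\ell W$, we get $\delta(Q)\le4\ell p$.

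The optimal average return of $(Q,r)$ is $g$. Let $\pi$ be an optimal stationary policy. Since $Q\ge\eta\nu_0$, its chain under $Q$ is uniformly ergodic, with an invariant measure $m\ge\eta\nu_0$. Its average return is the stationary mean of $r+Qh-h$. Hence $\pi$ chooses $f(s)$ for $m$-almost all $s$.

Finally, $Q\ge(1-\eta)(1-p)Q_0$ gives $mQ_0^f\ll m$. So $\nu_0(Q_0^f)^t\ll m$ for every $t$, which proves the last assertion. ∎

PROOF OF THEOREM 2. (a) Write $\delta=\delta(Q)$. Normalize $h$ in (2) by $\inf_Lh=0$, and put $e=\varepsilon+\delta\|h\|$. Then (2) holds for $Q_0$ with $e$ in place of $\varepsilon$. Sum it along the true process and use (1). This gives

$$g-e\ell/2\le\Psi_0(s,f)\le\Psi_0^*(s)\le g+e\ell/2.$$

All average returns lie in $[-\ell/2,\ell/2]$, so $|g|\le(1+e)\ell/2$. Thus Lemma 1 applies with $b=(1+e)\ell$, and

$$\|h\|\le\Lambda\ell(1+\varepsilon+\delta\|h\|).$$

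If $\Lambda\ell\delta\le1/2$, it follows that

$$\|h\|\le2\Lambda\ell(1+\varepsilon).\tag{7}$$

Then $e\le2\varepsilon+2\Lambda\ell\delta$, and the loss is at most $e\ell$, as required. If $\Lambda\ell\delta>1/2$, the stated bound exceeds the trivial bound $\ell$.

In the unweighted case with $0\le r\le1$ and $\varepsilon=0$, we have $0\le g\le1$. As in Theorem 1, $\operatorname{osc}h\le2K$ when $K\delta\le1$, and the loss is at most $\min\{1,\delta\operatorname{osc}h\}$.

(b) Put $U_1=F$ in case (I) and $U_1=\bigcup_kF_{2k-1}$ in case (II). Put $U_0=S\setminus U_1$, $A_0=\{a_0\}$, $A_1=A\setminus A_0$ and $\nu_0=Q_0(\cdot|z_1,a_0)$. Consider the four Borel return functions

$$r_{ij}=1-\tfrac89\,1_{U_i\times A_j}-\tfrac19\,1_Z,\qquad i,j\in\{0,1\}.$$

A constant action from $A_{1-j}$ earns at least $8/9$ at every step. So $\Psi_0^*\ge8/9$ for each of them.

Fix $p$, and take $\eta$ as in Lemma 4. By Lemma 3 we can choose $k$ so large that $u=u_k$, $f=f_k$ and $\nu^-=Q_0(\cdot|z_k,a_0)$ have two properties. First, $\nu^-u\le\eta$. Second, for every part $D$ of $B_k$, some $y\in L$ satisfies

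$$Q_0^fu(y)\ge1-\eta,\qquad\sum_{t\ge0}(1-p)^tP_y^f(X_{t+1}\notin D)\le\eta.$$

With $\nu^+=Q_0(\cdot|y,f(y))$, Lemma 4 therefore applies to this same policy $f$ and to every $r_{ij}$ that equals $1$ on $D\times A$ for some part $D$.

Run $f$ in the true model from $\nu_0$. The four cells $U_i\times A_j$ partition $S\times A$. For one of them, the expected frequency of visits has upper limit at least $1/4$. For the corresponding $r_{ij}$, the expected average return has lower limit at most $7/9$.

Some part $D$ of $B_k$ is disjoint from this $U_i$. In case (II) this holds by construction. In case (I) the process never visits $F$, so $i=0$ and we take $D=F$. In both cases $r_{ij}=1$ on $D\times A$.

Lemma 4 now supplies an estimate with error at most $4\ell p$. By its last assertion and Fatou's lemma, every optimal stationary policy $\pi$ of this estimate has $\int\Psi_0(s,\pi)\,\nu_0(ds)\le7/9$.

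Let $p$ run through a sequence tending to zero. One pair $(i,j)$ occurs infinitely often, and we take $r=r_{ij}$. This proves (b). By Fatou's lemma once more, $Q_0$ is not efficient. ∎

PROOF OF THEOREM 3. Assume (R), and let $0\le r\le1$. The optimal discounted values $\phi_\alpha$ are Borel, and $\operatorname{osc}\phi_\alpha\le K$. Fix $s_0$ and choose $\alpha_n\uparrow1$ such that $(1-\alpha_n)\phi_{\alpha_n}(s_0)$ has a limit $g$. Let $\bar h$ and $\underline h$ be the upper and lower limits of $\phi_{\alpha_n}-\phi_{\alpha_n}(s_0)$.

Put $\Gamma h=\max_a(r+Q_0h)-g$. Since $A$ is finite, Fatou's lemma gives $\bar h\le\Gamma\bar h$ and $\Gamma\underline h\le\underline h$. So $\Gamma^n\bar h$ increases and stays below $\underline h+2K$. Its limit is a bounded Borel solution.

Conversely, suppose that (R) fails. A bounded solution makes the optimal $n$-step return equal to $ng+O(1)$, uniformly in $n$ and in the initial state. We find a return for which this is false.

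In case (I), take $r=1_F$. Habitability forces $g=1$, but the return from $x$ is zero.

In case (II), choose non-decreasing positive integers $T_k\to\infty$ such that, for large $k$,

$$2^{T_k}\rho_{z_k}\Big(\bigcup_{i\ge2k-1}F_i\Big)\le\frac12.$$

Put $r=1-T_k^{-1/2}$ on $B_k$ and $r=0$ on $Z$. Again habitability forces $g=1$. But from $z_k$, every policy earns at most $T_k-\frac12T_k^{1/2}$ in expectation over $T_k$ steps. ∎

REMARKS. (i) Under (R), $\varepsilon$-canonical policies exist for every $\varepsilon>0$, provided that $Q$ and $r$ are Borel, $|r|\le W$, and $\delta(Q)<\min\{1-\lambda,1/(2\Lambda\ell)\}$. Indeed, $Q$ then satisfies a drift condition, so its discounted value $\phi$ has finite norm and solves the optimality equation (see [13]). Put $h=\phi-\inf_L\phi$. A $\zeta$-greedy policy satisfies (2) with $\varepsilon=\zeta+2\ell(1-\alpha)\|h\|$. By (7), $\|h\|$ stays bounded as $\alpha\to1$.

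(ii) Returns $r(s,a,s')$ bounded by $1$, as in [1], are covered by (a). The error in the expected one-step return only adds $\delta(Q)$ to $\varepsilon$.

(iii) "Canonical" cannot be replaced by "average optimal" in (a). Take two states and the actions "stay" and "switch", and reward only staying at state $1$. An arbitrarily small leak from $0$ to $1$ makes "always stay" average optimal.

(iv) Part (b) concerns all return functions and all convergent estimates. It does not exclude success for a particular return function or estimator. Nor does it exclude methods that deliberately use a policy which is not optimal for the estimate.

## § 5. Example (Automobile Replacement Problem).

We work in the unweighted case.

**With a used-car market.** In the example of [1] the owner may buy a car of any age, so that $Q_0(\cdot|s,a)$ does not depend on $s$. For $h$ and $f$ as in the definition of $K$,

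$$h(s)\ge Q_0h(s,f(s'))-1=Q_0^fh(s')-1\ge h(s')-2.$$

Thus $K\le2$ for any Borel set of ages and any law of aging. For returns in $[0,1]$, the normalized discounted loss and the average loss of a canonical policy are both at most $4\delta(Q)$. The weak dependence on the transition law observed in [1] agrees with this bound. The next model shows that it does not hold in general.

**Without a market.** Let $S=\{0,1,2,\dots\}$ describe wear. If the car is *driven*, it moves from $s$ to $s+1$ or is replaced by a new car at state $0$, each with probability $1/2$. If it is *stored*, its state does not change. Let the return be $1$ for storing at $s\ge1$, and $0$ otherwise.

All states communicate. The optimality equation holds with $g=1$, $h(0)=-2$, and $h=0$ elsewhere. Yet (R) fails, since $\{k\}$ is $T$-habitable for every $T$ and cannot be reached from $0$ in fewer than $k$ steps.

For $k\ge3$, define $Q_k$ by changing only the law of storing. With probability $1/k$, state $0$ moves to $k$, and each state other than $0$ and $k$ moves to $0$. Then $\delta(Q_k)=2/k$. The estimated optimality equation is solved by $g=1$ and

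$$h(k)=k,\qquad h(s)=\max\{0,\tfrac12h(s+1)-1\}\quad(1\le s<k),\qquad h(s)=0\quad\text{otherwise}.$$

Since $h(2)\le k2^{2-k}\le2$, we have $h(1)=0$. At state $0$, the quantity $r+Q_kh-h$ is therefore $1$ for storing and $0$ for driving. The resulting canonical policy stores the new car forever, and its true average return from state $0$ is zero. This happens although the error tends to zero and every estimate gives the correct optimal value $1$.
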